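# Equilibrium problems and a shrinking proximal algorithm in arbitrary Hadamard spaces

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The shrinking projection method in Hadamard spaces is usually studied under the assumption that half-spaces are convex. We remove this assumption by means of a minimax projection, which is defined on every nonempty set and equals the metric projection on closed convex sets. For a solvable monotone equilibrium problem with everywhere defined resolvent, the resulting algorithm converges strongly to the nearest solution in every Hadamard space. Strong convergence to a solution persists without monotonicity, provided that the resolvent steps exist, there is a Minty solution, and the bifunction is upper semicontinuous in its first variable. For this class we determine the exact condition on the step sizes. Finally, among two-dimensional CAT(0) complexes with finitely many shapes, we characterize those in which the plain proximal algorithm converges strongly for all such monotone problems and all steps with $\sum\lambda_n^2=\infty$.

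2020 *Mathematics Subject Classification.* 90C33, 47J25, 47H05, 53C23.

*Key words and phrases.* Equilibrium problem, proximal algorithm, shrinking projection, Hadamard space.

## 1. INTRODUCTION

Let $K$ be a nonempty closed convex subset of an Hadamard space $(X,d)$. The *equilibrium problem* for a bifunction $F:K\times K\to\mathbb R$ asks for

$$x\in K\quad\text{with}\quad F(x,y)\ge0\ \text{ for all }y\in K. \tag{1.1}$$

We write $E$ for its solution set, and $M=\{z\in K: F(y,z)\le0\text{ for all }y\in K\}$ for the set of *Minty solutions*.

In Hilbert spaces, the proximal algorithm for a maximal monotone operator with a zero converges weakly when its steps satisfy $\sum\lambda_n^2=\infty$ [5]. It need not converge strongly [9]. Bačák [1] carried the method over to convex minimization in Hadamard spaces, and Khatibzadeh and Mohebbi [12] treated equilibrium problems. Δ-convergence under $\sum\lambda_n^2=\infty$ is due to Leuştean, Nicolae and Sipoş [17] for abstract resolvents, and to Chaipunya and Kohsaka [7] for monotone vector fields.

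Strong convergence can be forced by Halpern regularization, as in [12], or by projecting a fixed point onto outer approximations of the solution set [3, 18]. The shrinking projection method of Takahashi, Takeuchi and Kubota [20] is of the second kind. In Hilbert spaces it has been applied to nonmonotone problems with a Minty solution [19]. Kimura developed it in geodesic spaces [13], also with nonsummable errors [14]. There it relies on

$$(*)\qquad \{z\in X:d(z,x)\le d(z,y)\}\ \text{ is convex for all }x,y\in X.$$

This property is restrictive: it already fails in $\mathbb H^2\times\mathbb R$ (Example 2.1).

Inuwa, Chaipunya, Kumam and Salisu [11] defined resolvents through tangent space products and stated two convergence theorems for monotone $F$ with $E\neq\emptyset$ and everywhere defined resolvents. Their Theorem 3.3 gives Δ-convergence of the proximal algorithm when $F(\cdot,y)$ is Δ-upper semicontinuous and $\inf\lambda_n>0$. Their Theorem 3.4 gives strong convergence of a shrinking projection scheme under $(*)$. The scheme displayed there projects the current iterate, whereas the proof concerns projections of one fixed point. Example 3.2 shows that the displayed version is false in $\ell^2$, so we take the fixed-point version as the theorem to be improved.

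The purpose of this paper is to strengthen both results.

* Theorem 3.1 removes $(*)$. With unit steps, its algorithm is the anchored algorithm of [11] whenever $(*)$ holds. The theorem also covers vanishing steps, nonsummable errors, and upper semicontinuous nonmonotone bifunctions with $M\ne\emptyset$ for which the steps exist. For this last class its step condition is necessary (Example 3.1).
* Corollary 3.2 keeps the setting of [11, Theorem 3.3] but drops the semicontinuity and asks only that $\sum\lambda_n=\infty$. Arbitrarily rare projection steps then give strong convergence to the nearest solution.
* Theorem 3.2 decides when no projection step is needed, for two-dimensional complexes with finitely many shapes and steps with $\sum\lambda_n^2=\infty$. This happens exactly when no vertex link contains a convex ray.

Minimax problems related to our projection are familiar from circumcenters and from proofs of Kirszbraun's theorem [16]. The new point is to use one in place of the metric projection onto the nonconvex shrinking sets. In Theorem 3.2, the two-index summation is in the spirit of Kobayashi [15], and the counterexample uses slow turning, as does Hundal's [10].

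Section 2 collects the facts that we use. Section 3 contains the results and their proofs.

## 2. PRELIMINARIES

We refer to [2, 6] for Hadamard spaces. The point at distance $t\,d(x,y)$ from $x$ on the geodesic $[x,y]$ is written $(1-t)x\oplus ty$. It satisfies

$$d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+t\,d^2(y,z)-t(1-t)d^2(x,y). \tag{2.1}$$

The metric projection onto a nonempty closed convex set $C$ satisfies

$$d^2(u,P_Cu)+d^2(P_Cu,z)\le d^2(u,z)\qquad(z\in C). \tag{2.2}$$

A bounded sequence $(x_n)$ *Δ-converges* to $p$ if $p$ minimizes $\limsup_i d(\cdot,x_{n_i})$ for every subsequence $(x_{n_i})$.

The *tangent space product* at $z$ is $G_z[x,y]=d(z,x)\,d(z,y)\cos\angle_z(x,y)$, where $\angle_z$ is the Alexandrov angle. It is $0$ if $x=z$ or $y=z$. Angle comparison gives

$$2G_z[x,y]\ge d^2(z,x)+d^2(z,y)-d^2(x,y). \tag{2.3}$$

**Definition 2.1.** For $x\in K$, $\lambda>0$ and $\varepsilon\ge0$, let

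$$J^\varepsilon_\lambda x=\{z\in K:\ \lambda F(z,y)\ge G_z[x,y]-\varepsilon\ \text{ for all }y\in K\}.$$

The map $J_\lambda=J_\lambda^0$ is the *resolvent* of $\lambda F$ from [11]. It is *everywhere defined* if $J_\lambda x\neq\emptyset$ for all $x\in K$.

Clearly $x\in J_\lambda x$ if and only if $x\in E$. By (2.3),

$$d^2(z,x)+d^2(z,w)-d^2(x,w)\le2\lambda F(z,w)+2\varepsilon\qquad(z\in J_\lambda^\varepsilon x,\ w\in K). \tag{2.4}$$

The bifunction $F$ is *monotone* if $F(x,y)+F(y,x)\le0$ for all $x,y$. It is *pseudomonotone* if $F(x,y)\ge0$ implies $F(y,x)\le0$. Monotone bifunctions are pseudomonotone, and pseudomonotone ones satisfy $E\subset M$.

If $f$ is convex and lower semicontinuous and $F(x,y)=f(y)-f(x)$, then $J_\lambda x$ is the minimizer $\operatorname{prox}_{\lambda f}x$ of $\lambda f+\frac12d^2(x,\cdot)$; see [11, Lemma 3.4]. This map is everywhere defined and nonexpansive [2].

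If $F$ is monotone, $z\in J_\lambda x$ and $z'\in J_\mu x'$, then two applications of (2.4) give

$$\frac{d^2(z,x)+d^2(z,z')-d^2(x,z')}{\lambda}+\frac{d^2(z',x')+d^2(z,z')-d^2(x',z)}{\mu}\le0. \tag{2.5}$$

In particular, $J_\lambda x$ has at most one point. Inequality (2.5) is the joint $(P_2)$ property of [17], so the following result is known.

**Proposition 2.1** ([17, Lemmas 2.3 and 3.2, Theorem 3.13]). *Let $F$ be monotone with $E\ne\emptyset$, and let all its resolvents be everywhere defined. Then they are nonexpansive. If $\sum\lambda_n^2=\infty$ and $x_n=J_{\lambda_n}x_{n-1}$, then $d(x_n,z)$ is nonincreasing for each $z\in E$, $d(x_n,x_{n-1})\to0$, and $(x_n)$ Δ-converges to a point of $E$.*

**Example 2.1.** Let $Y$ be an Hadamard space and $a,b\in Y$. In $Y\times\mathbb R$, the points at least as close to $(b,1)$ as to $(a,0)$ form the epigraph

$$\{(w,h):2h\ge1+d^2(w,b)-d^2(w,a)\}.$$

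Thus $(*)$ forces $d^2(\cdot,b)-d^2(\cdot,a)$ to be convex. Exchanging $a$ and $b$, it must be affine along geodesics. Taking for $b$ the midpoint of the geodesic gives equality in (2.1) for $t=1/2$. This is false in $Y=\mathbb H^2$. Hence, contrary to [11, Remark 3.1], an Hadamard manifold need not have $(*)$.

By a *polygonal complex* we mean a CAT(0) $M_\kappa$-polyhedral complex, $\kappa\le0$, of dimension at most two and with finitely many isometry types of cells. It need not be locally finite. We use the following facts from [6, Chapters I.7 and II.5].

* Such a complex is complete.
* The link $\Gamma$ of a point $p$ is a metric graph with finitely many edge lengths and no injective loop shorter than $2\pi$. So a path in $\Gamma$ of length at most $\pi$ without backtracking is a shortest path. We subdivide $\Gamma$, if necessary, to make it simplicial, and write $|\xi\xi'|$ for its path metric.
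* Some ball $B(p,\rho)$ is isometric to the ball about the apex of the $\kappa$-cone over $\Gamma$. In polar coordinates,
$$d((s,\xi),(s',\xi'))=D(s,s',\min\{\pi,|\xi\xi'|\}), \tag{2.6}$$
where $D(s,s',\theta)$ is given by the law of cosines in curvature $\kappa$. The function $D$ is continuous, and it is strictly increasing in $\theta\in[0,\pi]$ when $s,s'>0$.

**Definition 2.2.** A *ray* in $\Gamma$ is an injective one-sided infinite edge path. It is *convex* if it contains every shortest path of length less than $\pi$ whose endpoints lie on it.

If $p$ is not a vertex, its link is a circle or consists of two points and some arcs joining them, so it contains no ray. In a square complex, the convex rays are exactly the rays that are induced subgraphs.

## 3. MAIN RESULTS

Fix an anchor $u\in K$.

**Definition 3.1.** For any nonempty set $C\subset K$, define $\Phi_C:K\to(-\infty,\infty]$ by

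$$\Phi_C(x)=\sup_{z\in C}\big[d^2(x,z)-d^2(u,z)\big].$$

The minimizer of $\Phi_C$ is the *minimax projection* $\Pi_Cu$. It need not belong to $C$.

**Proposition 3.1.** *The minimizer exists and is unique. Moreover:*

1. *$\Phi_C(x)\ge\min\Phi_C+d^2(x,\Pi_Cu)$ for all $x\in K$.*
2. *$d^2(u,\Pi_Cu)+d^2(\Pi_Cu,z)\le d^2(u,z)$ for all $z\in C$.*
3. *If $C$ is closed and convex, then $\Pi_Cu=P_Cu$.*

*Proof.* The function $\Phi=\Phi_C$ is lower semicontinuous, $\Phi(u)=0$, and $\Phi\ge-d^2(u,C)$. By (2.1),

$$\Phi((1-t)x\oplus ty)\le(1-t)\Phi(x)+t\Phi(y)-t(1-t)d^2(x,y).$$

Taking $t=1/2$ shows that minimizing sequences are Cauchy, so there is a unique minimizer $c$. On the geodesic $[c,x]$ the inequality gives $\Phi(x)\ge\Phi(c)+(1-t)d^2(c,x)$. Letting $t\to0$ proves (1), and (2) is the case $x=u$.

If $C$ is closed and convex, (2.2) gives $\Phi(P_Cu)\le-d^2(u,C)\le\min\Phi$. This proves (3). □

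The algorithm proceeds in rounds $k=0,1,\dots$. Round $k$ has positive steps $\lambda_{k,1},\dots,\lambda_{k,N_k}$, with sum $\Lambda_k$, and a tolerance $\varepsilon_k\ge0$. Starting from $K_0=K$, choose

$$\begin{cases}
x_k\in K\ \text{ with }\ \Phi_{K_k}(x_k)\le\min\Phi_{K_k}+\varepsilon_k;\\[2pt]
y_{k,0}=x_k,\quad y_{k,j}\in J^{\varepsilon_{k,j}}_{\lambda_{k,j}}y_{k,j-1}\ \ (1\le j\le N_k),\quad\text{where } 2\sum_j\varepsilon_{k,j}\le\varepsilon_k;\\[2pt]
K_{k+1}=\{z\in K_k:\ d^2(z,y_{k,j})\le d^2(z,x_k)+\varepsilon_k\ \text{ for all }j\}.
\end{cases} \tag{3.1}$$

We call the scheme *exact* if all $\varepsilon_k=0$. In that case $x_k=\Pi_{K_k}u$, and in particular $x_0=u$.

**Theorem 3.1.** *Let $X$ be any Hadamard space. Suppose that $M\ne\emptyset$, that $\varepsilon_k\to0$, and that the resolvent steps in (3.1) exist. Then $M\subset K_k$ for all $k$, and the following hold.*

1. *As $k\to\infty$, the points $x_k$ and $y_{k,j}$ converge strongly, uniformly in $j$, to a point $x^*\in K$ with*
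$$d^2(u,x^*)+d^2(x^*,z)\le d^2(u,z)\qquad(z\in M). \tag{3.2}$$
2. *Suppose also that $\sum_k\Lambda_k^2=\infty$ and $\varepsilon_k/\Lambda_k^2\to0$. Then $x^*\in E$ in each of the following cases:*

   (a) *$F(\cdot,y)$ is upper semicontinuous in the metric topology for every $y\in K$;*

   (b) *$F$ is monotone and $J_\mu$ is everywhere defined for some $\mu>0$.*
3. *If the hypotheses of (2) hold and $F$ is pseudomonotone, then $x^*$ is the unique point of $E$ nearest to $u$.*

*Proof.* For $z\in M$, (2.4) gives $d^2(y_{k,j},z)\le d^2(y_{k,j-1},z)+2\varepsilon_{k,j}$. Summing over $j$ and inducting on $k$, we obtain $M\subset K_k$.

(1) Write $\Phi_k=\Phi_{K_k}$, $m_k=\min\Phi_k$ and $c_k=\Pi_{K_k}u$. The sets $K_k$ decrease, so $\Phi_{k+1}\le\Phi_k$ and

$$0=m_0\ge m_1\ge\dots\ge-d^2(u,M).$$

Hence the numbers $a_k=m_k-m_{k+1}\ge0$ satisfy $\sum a_k\le d^2(u,M)$. For $l>k$, Proposition 3.1(1) gives

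$$d^2(c_k,c_l)\le\Phi_l(c_k)-m_l\le m_k-m_l.$$

Thus $(c_k)$ converges to some $x^*\in K$, and (3.2) follows from Proposition 3.1(2).

By the definition of $K_{k+1}$, for $0\le j\le N_k$ we have

$$\Phi_{k+1}(y_{k,j})\le\Phi_{k+1}(x_k)+\varepsilon_k\le\Phi_k(x_k)+\varepsilon_k\le m_k+2\varepsilon_k.$$

Proposition 3.1(1) now yields

$$d^2(y_{k,j},c_{k+1})\le a_k+2\varepsilon_k\qquad(0\le j\le N_k). \tag{3.3}$$

The right side tends to $0$, which proves (1).

(2) Put $\delta_k=d(x_k,y_{k,N_k})$. By (3.3),

$$\delta_k^2\le4(a_k+2\varepsilon_k). \tag{3.4}$$

Since $\sum a_k<\infty=\sum\Lambda_k^2$, we have $a_k/\Lambda_k^2\to0$ along some subsequence. Along it, $\delta_k/\Lambda_k\to0$. Also $\varepsilon_k/\Lambda_k=(\varepsilon_k\cdot\varepsilon_k/\Lambda_k^2)^{1/2}\to0$.

Fix $w\in K$. The iterates are bounded, so summing (2.4) over round $k$ gives

$$2\sum_{j=1}^{N_k}\lambda_{k,j}F(y_{k,j},w)\ge d^2(y_{k,N_k},w)-d^2(x_k,w)-\varepsilon_k\ge-L\delta_k-\varepsilon_k,$$

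with $L$ independent of $k$. Divide by $2\Lambda_k$, and in each round of the subsequence select a point $y_{k,j}$, $j\ge1$, at which $F(\cdot,w)$ is largest. This produces points $z_i$ with

$$z_i\to x^*,\qquad\liminf_iF(z_i,w)\ge0. \tag{3.5}$$

In case (a), (3.5) gives $F(x^*,w)\ge0$. As $w$ was arbitrary, $x^*\in E$.

In case (b), take $w\in J_\mu x^*$. By (2.4) and monotonicity,

$$d^2(w,x^*)+d^2(w,z_i)-d^2(x^*,z_i)\le2\mu F(w,z_i)\le-2\mu F(z_i,w).$$

By (3.5), passing to the limit gives $2d^2(w,x^*)\le0$. Hence $x^*\in J_\mu x^*$, that is, $x^*\in E$.

(3) Here $x^*\in E\subset M$, so the assertion follows from (3.2). □

If $\inf\Lambda_k>0$, the theorem asks only that the errors tend to zero. The next corollary is the anchored form of [11, Theorem 3.4] with $(*)$ removed.

**Corollary 3.1.** *Let $X$ be any Hadamard space, let $F$ be monotone with $E\ne\emptyset$, and let $J_1$ be everywhere defined. Put $x_0=u$, $K_0=K$ and*

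$$y_k=J_1x_k,\qquad K_{k+1}=\{z\in K_k:d(z,y_k)\le d(z,x_k)\},\qquad x_{k+1}=\Pi_{K_{k+1}}u.$$

*Then $(x_k)$ converges strongly to the point of $E$ nearest to $u$, and $\sum_kd^2(x_k,y_k)\le4d^2(u,E)$. If $X$ has $(*)$, then $x_k=P_{K_k}u$ for all $k$.*

*Proof.* Apply Theorem 3.1 with $N_k=1$, $\lambda_{k,1}=1$ and $\varepsilon_k=0$, and sum (3.4). The last assertion is Proposition 3.1(3). □

**Corollary 3.2.** *Let $X$ be any Hadamard space, let $F$ be monotone with $E\ne\emptyset$, and let all its resolvents be everywhere defined. Let $\lambda_n>0$ and $\sum\lambda_n=\infty$. Divide $(\lambda_n)$ in any way into consecutive finite blocks of sum at least $1$, and use them as the rounds of the exact scheme (3.1). Then the iterates converge strongly to the point of $E$ nearest to $u$.*

*Proof.* Since $\Lambda_k\ge1$, Theorem 3.1 applies. □

In particular, this covers every lower semicontinuous convex $f:K\to\mathbb R$ with a minimizer. Summable steps cannot work: for $f(x)=|x|$ on $\mathbb R$ and $u>\sum\Lambda_k$, the exact scheme gives $x_{k+1}=x_k-\Lambda_k/2$, whose limit is positive. In case (a) of Theorem 3.1, even the condition $\sum\Lambda_k^2=\infty$ is necessary.

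**Example 3.1.** *For any steps with $\sum\Lambda_k^2<\infty$, there is a continuous bifunction on $\ell^2$ with $M\ne\emptyset$ for which a run of the exact scheme converges to a point outside $E$.*

Let $e_0,e_1,\dots$ be the standard basis and let $u=0$. Put $t_k=\min\{1,(\sum_{i\ge k}\Lambda_i^2)^{1/4}\}$. Then $t_k\to0$, $\sum(\Lambda_k/t_k)^2<\infty$, and $\Lambda_k/t_k^2$ is bounded. Choose $c>0$ so small that the numbers $b_k=3c\Lambda_k/(2t_k)$ satisfy $\sum b_k^2\le1$ and $b_k\le t_k$.

Set $x_0=0$, $w_0=2e_0/\Lambda_0$, $x_1=e_0$ and, for $k\ge1$,

$$w_k=c(x_k+t_ke_k),\qquad h_k=\frac{\Lambda_k\|w_k\|^2}{2ct_k},\qquad x_{k+1}=x_k+h_ke_k.$$

By induction, $x_k\in\operatorname{span}(e_0,\dots,e_{k-1})$, $\|x_k\|^2\le2$ and $0<h_k\le b_k$. Put $y_{k,j}=x_k+(\lambda_{k,1}+\dots+\lambda_{k,j})w_k$. The corresponding sets in (3.1) are

$$K_{k+1}=\{z:\langle w_i,z-x_i\rangle\ge\tfrac12\Lambda_i\|w_i\|^2\ \text{ for }0\le i\le k\}.$$

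The point $x_{k+1}$ satisfies all these constraints with equality. It is also a nonnegative combination of $w_0,\dots,w_k$, by induction from

$$x_{k+1}=\Big(1-\frac{h_k}{t_k}\Big)x_k+\frac{h_k}{ct_k}\,w_k.$$

Hence $\langle x_{k+1},z-x_{k+1}\rangle\ge0$ on $K_{k+1}$, so $x_{k+1}=P_{K_{k+1}}0=\Pi_{K_{k+1}}0$.

The points $x_k$ and $y_{k,j}$ converge to some $x^*\ne0$, and $w_k\to cx^*$. For $j\ge1$, the last nonzero coordinate of $y_{k,j}$ is the $k$-th. These points are therefore distinct from one another and from $x^*$. Together with $x^*$ they form a compact set $A$, on which $W(y_{k,j})=w_k$, $W(x^*)=cx^*$ defines a continuous map.

By Dugundji's theorem [8], $W$ extends continuously to $\ell^2$ with values in the convex hull of $W(A)$. Thus $\langle W,e_0\rangle\ge\alpha$ and $\|W\|\le\beta$ for some $\alpha,\beta>0$. Let $\chi\ge0$ be continuous, equal to $1$ on $A$, and zero outside a ball $B(0,R)$. Define

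$$F(x,y)=\chi(x)\langle W(x),x-y\rangle.$$

Then $y_{k,j}\in J_{\lambda_{k,j}}y_{k,j-1}$ and $(\beta R/\alpha)e_0\in M$. However, $F(x^*,2x^*)=-c\|x^*\|^2<0$, so $x^*\notin E$. □

We now turn to algorithms without an anchor. The following lemma supplies the counterexamples.

**Lemma 3.1.** *Let $C_0\supset C_1\supset\cdots$ be closed convex subsets of an Hadamard space with a common point. Let $u_0\in C_0$ and $u_k=P_{C_k}u_{k-1}$, and suppose that $(u_k)$ does not converge. Let $\lambda_n>0$, $\sum\lambda_n=\infty$ and $\alpha\in(0,1]$. Then there is a Lipschitz convex function $f$ with a minimizer such that the sequence*

$$x_0=u_0,\qquad x_n=(1-\alpha)x_{n-1}\oplus\alpha\operatorname{prox}_{\lambda_nf}x_{n-1} \tag{3.6}$$

*does not converge.*

*Proof.* First let $g,h$ be continuous and convex, with $h$ $L$-Lipschitz. Put $v=\operatorname{prox}_{\lambda g}x$ and $v'=\operatorname{prox}_{\lambda(g+h)}x$. Adding the quadratic growth inequalities at these two minimizers gives $d^2(v,v')\le\lambda(h(v)-h(v'))$. Hence

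$$d(v,v')\le\lambda L. \tag{3.7}$$

Fix $\varepsilon>0$. We choose $c_k\in(0,2^{-k}]$ and integers $0=n_0<n_1<\cdots$ inductively, and put $f_k=\sum_{i=1}^kc_i\,d(\cdot,C_i)$.

Suppose that $c_1,\dots,c_k$ and $n_{k-1}$ have been chosen. The proximal map of $\lambda c_kd(\cdot,C_k)$ moves a point $x\in[u_{k-1},u_k]$ towards $u_k$ by $\min\{\lambda c_k,d(x,u_k)\}$. The same is true of $\operatorname{prox}_{\lambda f_k}$, because $f_{k-1}\ge0$ vanishes on this segment. Since $\sum\lambda_n=\infty$, the iteration (3.6) for $f_k$, started from $u_{k-1}$ at time $n_{k-1}$, converges to $u_k$. Choose a time $n_k>n_{k-1}$ at which it is within $\varepsilon2^{-k-1}$ of $u_k$. Require all later coefficients to satisfy

$$c_i\sum_{n\le n_k}\lambda_n\le2^{-i}\varepsilon2^{-k-1}\qquad(i>k).$$

Each $c_i$ is subject to only finitely many such requirements.

The function $f=\sum_ic_i\,d(\cdot,C_i)\ge0$ is convex and Lipschitz, and it vanishes on $\bigcap C_k$. The maps in (3.6) are nonexpansive. Applying (3.7) with $g=f_k$ and $h=f-f_k$, we get

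$$d(x_{n_k},u_k)\le d(x_{n_{k-1}},u_{k-1})+\varepsilon2^{-k}.$$

Thus $d(x_{n_k},u_k)\le\varepsilon$ for all $k$. Since $(u_k)$ is not Cauchy, neither is $(x_n)$ when $\varepsilon$ is small. □

**Example 3.2.** *The scheme of Corollary 3.1 can fail to converge in $\ell^2$ if its last step is replaced by $x_{k+1}=P_{K_{k+1}}x_k$.*

Güler [9, Corollary 5.1] gave a proper lower semicontinuous convex function $h$ on $\ell^2$, with a minimizer, and a proximal sequence $(u_k)$ for $h$ that does not converge in norm. After discarding the first term, each $u_k$ is the projection of $u_{k-1}$ onto $C_k=\{h\le h(u_k)\}$. Lemma 3.1 with $\lambda_n=1$ and $\alpha=1/2$ gives an $f$ for which the sequence $x_{k+1}=\frac12(x_k+y_k)$, $y_k=\operatorname{prox}_fx_k$, does not converge.

The point $x_{k+1}$ is the projection of $x_k$ onto the half-space

$$H_k=\{z:\|z-y_k\|\le\|z-x_k\|\}=\{z:\langle g_k,x_k-z\rangle\ge\tfrac12\|g_k\|^2\},\qquad g_k=x_k-y_k.$$

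It therefore suffices to show that $x_m\in H_k$ for $m\ge k+2$, since then $x_{k+1}=P_{K_{k+1}}x_k$ for all $k$.

The Moreau envelope $g$ of $f$ is convex and has a $1$-Lipschitz gradient, with $\nabla g(x_k)=g_k$. By [4, Theorem 18.15],

$$g(x_m)\ge g(x_k)+\langle g_k,x_m-x_k\rangle+\tfrac12\|g_m-g_k\|^2\qquad\text{for all }k,m.$$

In particular,

$$g(x_i)-g(x_{i+1})\ge\tfrac12\big(\|g_i\|^2+\|g_{i+1}\|^2-\langle g_i,g_{i+1}\rangle\big)\ge\tfrac38\max\{\|g_i\|^2,\|g_{i+1}\|^2\}.$$

For $m\ge k+2$ it follows that

$$\langle g_k,x_k-x_m\rangle\ge\tfrac38\|g_k\|^2+\tfrac38\|g_m\|^2+\tfrac12\|g_m-g_k\|^2\ge\tfrac9{16}\|g_k\|^2,$$

so $x_m\in H_k$. □

Our last theorem concerns the unmodified proximal algorithm $x_n=J_{\lambda_n}x_{n-1}$, with $\lambda_n>0$.

**Theorem 3.2.** *For a polygonal complex $X$, the following are equivalent.*

1. *Whenever $K\subset X$ is closed and convex, $F$ is monotone with $E\neq\emptyset$ and with all resolvents everywhere defined, and $\sum\lambda_n^2=\infty$, the proximal algorithm converges strongly to a point of $E$ from every start in $K$.*
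2. *For some steps with $\sum\lambda_n=\infty$, the proximal algorithm converges strongly from every start for every Lipschitz convex $f:X\to\mathbb R$ with a minimizer.*
3. *No vertex link of $X$ contains a convex ray.*

*Proof.* The implication (1)⇒(2) follows by taking $\lambda_n=1$.

(2)⇒(3). Let $R:[0,\infty)\to\Gamma$ be a convex ray, parametrized by length, in the link of $p$. Then

$$\min\{\pi,|R(\theta)R(\theta')|\}=\min\{\pi,|\theta-\theta'|\}.$$

Fix $0<s_0<\rho$, put $\theta_k=\sum_{i=1}^k1/i$, and let

$$C_k=\{(s,R(\theta)):0\le s\le s_0,\ \theta\ge\theta_k\}.$$

By (2.6), $C_k$ is isometric to a closed ball about the apex of the $\kappa$-cone over a half-line. It is complete and geodesic, hence closed and convex in $X$. It also contains $p$.

The successive projections of $u_0=(s_0,R(0))$ are $u_k=(s_k,R(\theta_k))$, where

$$\tau(s_k)=\tau(s_{k-1})\cos(1/k).$$

Here $\tau(s)=s$ if $\kappa=0$, and $\tau(s)=\tanh(\sqrt{-\kappa}\,s)$ if $\kappa<0$. Since $\prod\cos(1/k)>0$, we have $\inf s_k>0$. Moreover $d(u_k,u_l)=s_k+s_l$ whenever $\theta_l-\theta_k\ge\pi$. So $(u_k)$ does not converge, and Lemma 3.1 with $\alpha=1$ contradicts (2).

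(3)⇒(1). By Proposition 2.1, $(x_n)$ Δ-converges to some $p\in E$, and $r_n=d(x_n,p)$ decreases to a limit $r$. Suppose that $r>0$. We shall find a convex ray in the link $\Gamma$ of $p$.

*Step 1: a second orbit near $p$.* Choose $t\in(0,1)$ with $tr_0<\rho$, and then $N$ with $(1-t)r_N<r$. Put $y_N=(1-t)p\oplus tx_N$, and $y_n=J_{\lambda_n}y_{n-1}$ for $n>N$. By nonexpansiveness,

$$d(y_n,p)<\rho,\qquad d(y_n,x_n)\le(1-t)r_N<r.$$

If a subsequence $y_{n_i}$ converged to $y$, then $\limsup_id(x_{n_i},y)<r$, contrary to Δ-convergence. So $(y_n)$ has no convergent subsequence.

Write $y_n=(s_n,\xi_n)$. By Proposition 2.1 and (2.6), $s_n$ decreases to some $s>0$, $|\xi_n\xi_{n+1}|\to0$, and $(\xi_n)$ has no convergent subsequence.

Put $A_{n,m}=d^2(y_n,y_m)$. For $n,m>N$, (2.5) gives

$$\lambda_m(A_{n,m}-A_{n-1,m})+\lambda_n(A_{n,m}-A_{n,m-1})\le0.$$

Summing, we obtain for $N\le i<j$ and $N\le k<l$

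$$\sum_{m=k+1}^l\lambda_m(A_{j,m}-A_{i,m})+\sum_{n=i+1}^j\lambda_n(A_{n,l}-A_{n,k})\le0. \tag{3.8}$$

*Step 2: two pieces of the orbit cannot move apart.* There are finitely many edge lengths. Hence there is $\eta>0$ such that every edge is longer than $8\eta$, and every edge path shorter than $\pi$ is shorter than $\pi-8\eta$. After discarding initial terms, we may assume that $|\xi_n\xi_{n+1}|<\eta$ and, by uniform continuity, that

$$D(s_j,s_m,\theta+\eta)>D(s_i,s_m,\theta)\qquad\text{for all }i,j,m\text{ and }0\le\theta\le\pi-\eta. \tag{3.9}$$

Let $e$ be an edge issuing from a vertex $a$, parametrized by length. Say that the sequence *leaves $a$ along $e$* if there are $i<j$ such that $\xi_n=e(t_n)$ with $t_n\in[\eta,4\eta]$ for $i\le n\le j$, and $t_j\ge t_i+\eta$.

*Claim.* Suppose that the sequence leaves $a$ along $e$ and leaves $b$ along $e'$. Let $P$ be an edge path from $a$ to $b$, possibly trivial, of length $|P|<\pi$. Then the path formed by $e$ reversed, $P$ and $e'$ backtracks.

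Suppose not. Let $[i,j]$ and $[k,l]$ be the two index intervals, with edge parameters $t_n$ and $t'_m$. For $n\in[i,j]$ and $m\in[k,l]$ we have

$$|\xi_n\xi_m|=t_n+|P|+t'_m<\pi.$$

By (2.6) and (3.9), $A_{j,m}>A_{i,m}$ and $A_{n,l}>A_{n,k}$. This contradicts (3.8) and proves the claim.

*Step 3: construction of the ray.* Let $U_a$ be the closed ball of radius $2\eta$ about a vertex $a$. Call the part of an edge outside these balls its *middle*. A single step cannot join two different balls or two different middles. The sequence cannot stay on one edge, which is compact, so it visits some $U_a$.

After visiting $U_a$, it visits some $U_b$ with $b\ne a$. Otherwise it would remain on the edges at $a$, away from their other endpoints. Since $a$ is not a cluster point and the steps tend to zero, it would eventually remain on one edge, which is impossible.

Consider the first such visit to a ball $U_b$, and let $i$ be the last earlier index with $\xi_i\in U_a$. Between these times the sequence lies in the middle of one edge $e$, which joins $a$ to $b$. Also $\xi_i=e(t_i)$ with $\eta<t_i\le2\eta$. Stopping when the edge parameter first reaches $3\eta$ or more shows that the sequence leaves $a$ along $e$.

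Repeating this argument gives an infinite walk $a_0,a_1,\dots$ such that the sequence leaves $a_k$ along $a_ka_{k+1}$, at times tending to infinity. By the claim with $P$ trivial, each vertex is left along at most one edge. If a vertex were repeated, the walk would be eventually periodic. Then $(\xi_n)$ would visit one edge infinitely often and have a convergent subsequence. Hence the walk is a ray $R$.

Suppose that a shortest path of length less than $\pi$ has its endpoints on $R$ but is not contained in $R$. It then contains a nontrivial edge path $P$ that joins two vertices $a,b$ of $R$ and uses no edge of $R$. The sequence leaves $a$ and $b$ along edges of $R$, so attaching these edges to $P$ creates no backtracking. This contradicts the claim.

Thus $R$ is convex. Its existence forces $p$ to be a vertex, contrary to (3). Therefore $r=0$. □

## CONCLUSION AND REMARKS

With the minimax projection, the anchored shrinking proximal algorithm converges strongly in every Hadamard space under the hypotheses of Theorem 3.1. The proof uses only the strong convexity of the decreasing functions $\Phi_{K_k}$, so the shape of the sets $K_k$ plays no role. Evaluating $\Phi_{K_k}$ requires a supremum over a possibly nonconvex set, and we make no claim about its computational cost.

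Two restrictions should be noted. The necessity of $\sum\Lambda_k^2=\infty$ is proved for case (a) of Theorem 3.1. For monotone problems we have shown only that summable steps can fail and that nonsummable steps succeed after grouping. The criterion of Theorem 3.2 is proved only for complexes of dimension at most two with finitely many shapes.

## REFERENCES

[1] Bačák, M. The proximal point algorithm in metric spaces. *Israel J. Math.* **194** (2013), 689–701.

[2] Bačák, M. *Convex analysis and optimization in Hadamard spaces.* De Gruyter, Berlin, 2014.

[3] Bauschke, H. H.; Combettes, P. L. A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. *Math. Oper. Res.* **26** (2001), 248–264.

[4] Bauschke, H. H.; Combettes, P. L. *Convex analysis and monotone operator theory in Hilbert spaces.* Second edition, Springer, Cham, 2017.

[5] Brézis, H.; Lions, P.-L. Produits infinis de résolvantes. *Israel J. Math.* **29** (1978), 329–345.

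[6] Bridson, M. R.; Haefliger, A. *Metric spaces of non-positive curvature.* Springer, Berlin, 1999.

[7] Chaipunya, P.; Kohsaka, F. The proximal point method and its two variants for monotone vector fields in Hadamard spaces. arXiv:2605.01354 (2026).

[8] Dugundji, J. An extension of Tietze's theorem. *Pacific J. Math.* **1** (1951), 353–367.

[9] Güler, O. On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim.* **29** (1991), 403–419.

[10] Hundal, H. S. An alternating projection that does not converge in norm. *Nonlinear Anal.* **57** (2004), 35–61.

[11] Inuwa, A. Y.; Chaipunya, P.; Kumam, P.; Salisu, S. Equilibrium problems and proximal algorithm using tangent space products. *Carpathian J. Math.* **40** (2024), no. 1, 65–76.

[12] Khatibzadeh, H.; Mohebbi, V. Monotone and pseudo-monotone equilibrium problems in Hadamard spaces. arXiv:1611.01829 (2016).

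[13] Kimura, Y. Convergence of a sequence of sets in a Hadamard space and the shrinking projection method for a real Hilbert ball. *Abstr. Appl. Anal.* **2010**, Art. ID 582475.

[14] Kimura, Y. A shrinking projection method for nonexpansive mappings with nonsummable errors in a Hadamard space. *Ann. Oper. Res.* **243** (2016), 89–94.

[15] Kobayashi, Y. Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. *J. Math. Soc. Japan* **27** (1975), 640–665.

[16] Lang, U.; Schroeder, V. Kirszbraun's theorem and metric spaces of bounded curvature. *Geom. Funct. Anal.* **7** (1997), 535–560.

[17] Leuştean, L.; Nicolae, A.; Sipoş, A. An abstract proximal point algorithm. *J. Global Optim.* **72** (2018), 553–577. Numbering as in arXiv:1711.09455.

[18] Solodov, M. V.; Svaiter, B. F. Forcing strong convergence of proximal point iterations in a Hilbert space. *Math. Program.* **87** (2000), 189–202.

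[19] Strodiot, J. J.; Vuong, P. T.; Nguyen, T. T. V. A class of shrinking projection extragradient methods for solving non-monotone equilibrium problems in Hilbert spaces. *J. Global Optim.* **64** (2016), 159–178.

[20] Takahashi, W.; Takeuchi, Y.; Kubota, R. Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. *J. Math. Anal. Appl.* **341** (2008), 276–286.
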